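# Understanding Self-Contrast Negative Sampling: Lower Risk than the Oracle and the Optimal Rule for Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (KDD 2020) computed the asymptotic covariance of node scores trained against independent negatives. From it they recommended $p_n\propto p_d^\alpha$, a distribution that only an oracle can sample. We extend their theorem to self-contrast samplers, which draw each negative according to a function of the current scores. Without knowing $p_d$, a softmax rule reaches the oracle's objective, and the variance of every score difference is at most $(1-\alpha)/(1+\alpha)$ times the oracle's. We then find the exact optimal ranking risk over all such rules, for every $p_d$. On $N$ nodes with $k$ negatives per positive, an explicit rule inflates the required sample size by $1+(1+o(1))\log N/(2k)$, and this constant is minimax optimal. Logarithmically many negatives therefore suffice for bounded inflation, whereas independent sampling from any order-preserving function of $p_d$ needs polynomially many. We also prove a finite-sample bound that allows $N$ to exceed the sample size, and a variance reduction for $d$-dimensional embeddings.

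## 1 Introduction

Node embeddings are usually trained to separate observed node pairs from sampled negative pairs. Their inner products then rank candidates in link prediction and recommendation. The negative sampler determines both the limit of these scores and their fluctuations.

Yang et al. [1] quantified the two effects. Their main result, Theorem 2, gives the asymptotic covariance of the scores for independent negatives. It led them to the principle $p_n\propto p_d^\alpha$ with $0<\alpha<1$. Later work optimized the distribution of independent negatives in certain limits [2, 3].

This leaves two questions. First, $p_d$ is unknown, so practical methods use the current scores in its place [1, 4]. The negatives then depend on the data and on each other, and the covariance formula no longer applies. Second, raising $\alpha$ reduces the variance of the top scores but also shrinks the gaps between them. The analysis in [1] does not determine the best compromise.

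We answer both questions with the model, estimator and sample budget of [1]. Theorem 1 gives the limit law for a general self-contrast rule and contains their theorem as the case without feedback. We measure ranking risk by a factor $R$, the multiple of the sample size needed to order nearly tied nodes as reliably as an efficient estimator does. Theorem 2 gives the best possible $R$ for each $p_d$ in closed form. Theorem 3 gives the last three rows of the following table.

| Negative sampler | Needs $p_d$ | Worst-case $R$, to leading order |
|---|---|---|
| Uniform | no | $1+N/k$ |
| Independent, best order-preserving function of $p_d$ | yes | $\log^2N/(4\operatorname{arsinh}^2\sqrt k)$ |
| Self-contrast, softmax at its best temperature | no | $1+e\log N/(2k)$ |
| Self-contrast, best rule | no | $1+\log N/(2k)$ |

The second row is a lower bound for every power law $p_d^\alpha$. For large $N$, keeping $R\le2$ takes more than $N^{0.7}$ such negatives per positive, but only about $\frac12\log N$ self-contrast negatives. Theorem 4 gives a finite-sample guarantee for the optimal rule, and Theorem 5 extends the variance reduction to $d$-dimensional embeddings.

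## 2 Framework

### 2.1 The Empirical Objective

As in [1], fix a central node $v$ and treat the scores $\theta_u=\vec u^\top\vec v$, $u=1,\dots,N$, as free parameters. Write $p_u=p_d(u|v)>0$. We draw $T$ independent positives from $p$ and $n=kT$ negatives, where $k\ge1$ is an integer. If $u$ occurs $A_u$ times as a positive and $B_u$ times as a negative, the objective is

$$J_T(\theta)=\frac1T\sum_u\big[A_u\log\sigma(\theta_u)+B_u\log\sigma(-\theta_u)\big],$$

where $\sigma$ is the sigmoid. Its maximizer is $\hat\theta_u=\log(A_u/B_u)$, with $\hat\theta_u=-\infty$ when $A_u=0$.

For independent negatives from $q$, the limit is $\theta^*_u=\log(p_u/(kq_u))$. Theorem 2 of [1] states that $\sqrt T(\hat\theta-\theta^*)$ has limiting covariance

$$\operatorname{diag}\Big(\frac1{p_u}+\frac1{kq_u}\Big)-\Big(1+\frac1k\Big)\mathbf 1\mathbf 1^\top.\tag{1}$$

### 2.2 Self-Contrast Samplers

A *link* is a continuous function $g:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and has bounded variation on bounded intervals. Let $r_u>0$ be base weights, equal to 1 unless stated otherwise.

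> **Algorithm 1.** Draw the $T$ positives and set $B=0$. Repeat $n$ times: choose a node $u$ with $A_u>0$, with probability proportional to
> $$r_u/g(e^{-\hat\theta_u})=r_u/g(B_u/A_u),$$
> and increase $B_u$ by one. If $g(0)=0$, nodes with $B_u=0$ are chosen first.

Three links will be used:

- The *constant link* $g=1$ samples independently from $r$, provided all $A_u>0$.
- The *softmax link* $g(x)=x^\beta$, $\beta\ge0$, gives weights $e^{\beta\hat\theta_u}$.
- The *Gumbel link* $g(x)=e^{\lambda x}$, $\lambda>0$, gives weights $\exp(-\lambda e^{-\hat\theta_u})$.

### 2.3 Exponential Clocks

Given $A$, Algorithm 1 is a nonlinear urn, and we use Rubin's embedding [5]. Let $E_{u,j}$ be independent standard exponential variables, independent of $A$. Node $u$ rings for the $b$-th time at

$$S_u(b)=r_u^{-1}\sum_{j=0}^{b-1}g(j/A_u)E_{u,j}.$$

By memorylessness, the labels of the first $n$ rings have the law of the negatives. If $t^*$ is the time of the $n$-th ring, then

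$$S_u(B_u)\le t^*\le S_u(B_u+1).\tag{2}$$

## 3 Understanding Self-Contrast Sampling

### 3.1 What does feedback do to the objective and the risk?

Put $G(x)=\int_0^xg$ and $I(x)=\int_0^xg^2$. The equations

$$p_uG(x_u)=\tau r_u,\qquad\sum_up_ux_u=k\tag{3}$$

have a unique solution $(x,\tau)$, and it is positive. Indeed, $\tau\mapsto\sum_up_uG^{-1}(\tau r_u/p_u)$ increases continuously from $0$ to $\infty$ on its domain. Define

$$\theta_u^*=-\log x_u,\qquad q_u=\frac{p_ux_u}k,\qquad s_u=\frac{G(x_u)}{x_ug(x_u)},\qquad\kappa_u=\frac{I(x_u)}{G(x_u)^2}.$$

**Theorem 1 (Limit Law).** *For any link and base weights, $B/n\to q$ in probability as $T\to\infty$, and $\sqrt T(\hat\theta-\theta^*)$ converges in distribution to*

$$Y_u=s_u(a_u+\xi_u-z),\qquad z=\frac{\sum_wq_w[s_w(a_w+\xi_w)-a_w]}{\sum_wq_ws_w}.$$

*Here $a\sim\mathcal N(0,\operatorname{diag}(1/p_u)-\mathbf 1\mathbf 1^\top)$ and $\xi\sim\mathcal N(0,\operatorname{diag}(\kappa_u/p_u))$ are independent. If the positives come from $p+h/\sqrt T$ with $\sum_u h_u=0$, the same holds with $\mathbb Ea_u=h_u/p_u$.*

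**Proof.** Let $\hat p=A/T$, $X_u=B_u/A_u$ and $\hat\tau=t^*/T$. With probability tending to one, $\hat p_u\ge p_u/2$ for all $u$. Then every $j/A_u$ with $j\le n$ lies in $[0,\bar x]$, where $\bar x=2k/\min_up_u$. Set

$$M_u(b)=\sum_{j<b}g(j/A_u)(E_{u,j}-1).$$

For $b\le n$, the sum $\sum_{j<b}g(j/A_u)$ differs from $A_uG(b/A_u)$ by at most the variation of $g$ on $[0,\bar x]$. Also $\max_{j\le n}E_{u,j}=O_P(\log T)$. So (2) gives

$$A_uG(X_u)+M_u(B_u)=r_ut^*+O_P(\log T).\tag{4}$$

Two lemmas control the terms of (4).

**Lemma 1.** *$(X,\hat\tau)\to(x,\tau)$ in probability.*

**Proof.** Kolmogorov's inequality, applied given $A$, yields $\max_{b\le n}|M_u(b)|=O_P(\sqrt T)$. Hence $p_uG(X_u)-r_u\hat\tau\to0$ in probability. Since $\sum_u\hat p_uX_u=k$, also $\sum_up_uX_u\to k$. With probability tending to one, $(X,\hat\tau)$ lies in a fixed compact set, on which the continuous system (3) has only one solution. ∎

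**Lemma 2.** *The variables $\hat a_u=\sqrt T\log(\hat p_u/p_u)$ and $\hat\xi_u=M_u(B_u)/(\sqrt T\,p_uG(x_u))$ converge jointly in distribution to $(a,\xi)$.*

**Proof.** The multinomial central limit theorem handles $\hat a$. Let $b_u=\lfloor x_uA_u\rfloor$. For $\delta\le1$, Kolmogorov's inequality gives

$$\mathbb P\Big(\max_{|b-b_u|\le\delta A_u}|M_u(b)-M_u(b_u)|>\eta\sqrt T\ \Big|\ A\Big)\le C\delta/\eta^2.$$

With Lemma 1, this shows $M_u(B_u)=M_u(b_u)+o_P(\sqrt T)$.

Given $A$, the $M_u(b_u)$ are independent sums of independent terms with bounded third moments. Their variances divided by $T$ tend to $p_uI(x_u)$. Lyapunov's theorem gives a conditional Gaussian limit that does not depend on $A$. This proves joint convergence and independence. ∎

We return to the theorem. Put $\hat z=\sqrt T\log(\hat\tau/\tau)$ and $\hat Y=\sqrt T(\hat\theta-\theta^*)$. Taking logarithms in (4),

$$-\sqrt T\log\frac{G(X_u)}{G(x_u)}=\hat a_u+\hat\xi_u-\hat z+o_P(1).\tag{5}$$

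The derivative of $\log G$ with respect to $\log x$ is $1/s_u$ at $x_u$. So $\hat Y_u$ equals $s_u+o_P(1)$ times the right side of (5).

The budget $\sum_uB_u=n$ reads $\sum_uq_u\exp((\hat a_u-\hat Y_u)/\sqrt T)=1$, and therefore

$$\sum_uq_u(1+o_P(1))(\hat a_u-\hat Y_u)=0.$$

After substituting for $\hat Y$, the coefficient of $\hat z$ tends to $\sum_uq_us_u>0$. Solve for $\hat z$ and apply Lemma 2. ∎

For the constant link, $q\propto r$, $s_u=1$ and $\kappa_u=p_u/(kq_u)$. Then $Y=a+\xi-(q^\top\xi)\mathbf 1$, whose covariance is exactly (1). Feedback does better.

**Corollary 1.** *For the softmax link, let $\alpha=\beta/(1+\beta)$. Then $q\propto p^\alpha$, so $\theta^*$ is the limit of the oracle sampler in [1]. Whenever $\sum_uc_u=0$,*

$$\operatorname{Var}(c^\top Y)=\sum_uc_u^2\Big[\frac{(1-\alpha)^2}{p_u}+\frac{1-\alpha}{1+\alpha}\cdot\frac1{kq_u}\Big].$$

*This is at most $(1-\alpha)/(1+\alpha)$ times the variance given by (1).*

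**Proof.** Here $G(x)=x^{1+\beta}/(1+\beta)$, so $x_u\propto p_u^{\alpha-1}$, $s_u=1-\alpha$ and $\kappa_u=1/((1-\alpha^2)x_u)$. The term $z$ cancels in $c^\top Y$. Finally, $(1-\alpha)^2\le(1-\alpha)/(1+\alpha)$. ∎

The corollary says nothing about a common shift of all scores, which does not affect a ranking.

### 3.2 What does negative sampling cost in ranking?

A small variance helps only if the gaps between scores survive. Take nodes with $p_u=p_w$, and move their probabilities to $p_u+h/\sqrt T$ and $p_w-h/\sqrt T$, with $h>0$. By Theorem 1,

$$\mathbb P(\hat\theta_u\le\hat\theta_w)\to\Phi\Big(-h\sqrt{\frac2{p_uR_u}}\Big),\qquad R_u=1+\kappa_u,\tag{6}$$

where $\Phi$ is the standard normal distribution function. The efficient comparison, that of $A_u$ with $A_w$, satisfies (6) with $R_u=1$. Thus $R_u$ is the factor by which negative sampling inflates the sample size.

The factor also has a meaning without ties. By (5), the recalibrated score $-\log G(e^{-\hat\theta_u})$ estimates $\log p_u$ up to a common constant. Its contrasts have asymptotic variance $\sum_uc_u^2R_u/p_u$, against the Cramér–Rao bound $\sum_uc_u^2/p_u$. We call $R=\max_uR_u$ the *ranking factor*.

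**Theorem 2 (Optimal Ranking Factor).** *Order the nodes so that $p_1\ge\dots\ge p_N$, and let $W_j=\sum_{i\ge j}p_i$. For every $p$ and $k$,*

$$\inf_gR=1+\frac{\Lambda(p)}k,\qquad\Lambda(p)=1+\sum_{j=2}^NW_j\,\frac{p_{j-1}-p_j}{p_{j-1}+p_j}.$$

**Proof.** Fix a link and let $C=\max_j\kappa_j$. By (3), $x_1\le\dots\le x_N$. Put $x_0=0$, $G_j=G(x_j)$ and $I_j=I(x_j)$, and write $\Delta$ for the increment from $j-1$ to $j$. For $j\ge1$ we have $G_j=\tau/p_j$ and $I_j\le CG_j^2$.

Let $d_j=1/(C(G_j+G_{j-1}))$. Integrating $1\ge2d_jg-d_j^2g^2$ over $[x_{j-1},x_j]$ gives

$$k=\sum_jW_j\Delta x_j\ge2\sum_jW_jd_j\Delta G_j-\sum_jW_jd_j^2\Delta I_j.$$

The weights $W_jd_j^2$ are nonincreasing. Summation by parts and $I_j\le CG_j^2$ therefore give

$$\sum_jW_jd_j^2\Delta I_j\le C\sum_jW_jd_j^2(G_j^2-G_{j-1}^2)=\sum_jW_jd_j\Delta G_j.$$

Hence $k\ge\sum_jW_jd_j\Delta G_j=\Lambda(p)/C$, which is the lower bound.

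Conversely, set $C=\Lambda(p)/k$, $G_0=0$ and $G_j=1/p_j$. Define $d_j$ as above and put $\Delta x_j=d_j\Delta G_j$. Let $g=1/d_j$ on $[x_{j-1},x_j)$, and let $g=1$ from $x_N$ on. Then (3) holds with $\tau=1$, and $I_j=CG_j^2$ for every $j$.

To obtain a link, replace each jump of $g$ by a short linear piece. As the pieces shrink, $G$ and $I$ converge uniformly and $g$ stays bounded below. The solution of (3) therefore converges, and every $\kappa_j$ tends to $C$. ∎

### 3.3 A Logarithmic Principle for Negative Sampling

The optimal link in Theorem 2 depends on $p$. The Gumbel link needs only an upper bound on the entropy $H(p)=\sum_up_u\log(1/p_u)$.

**(Monotonicity)** For this link, $G(x)=(e^{\lambda x}-1)/\lambda$. With $c=\lambda\tau$, (3) gives $\lambda x_u=\log(1+c/p_u)$, and so

$$q_u\propto p_u\log(1+c/p_u).$$

This increases with $p_u$ while $q_u/p_u$ decreases. It has the qualitative shape advocated in [1], although it is not a power law.

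**(Accuracy)** Since $I=G+\lambda G^2/2$, we have $\kappa_u=\lambda(\frac12+p_u/c)$. The budget gives

$$k\lambda=\sum_up_u\log(1+c/p_u)\le H(p)+\log(1+c).$$

Choose a positive $\bar H\ge H(p)$ and set $k\lambda=\bar H+\log(1+\bar H)$. Then $c\ge\bar H$, and

$$R\le1+\frac{\bar H+\log(1+\bar H)}{2k}\Big(1+\frac2{\bar H}\Big).\tag{7}$$

We compare this with *oracle samplers*. These know $p$ and draw independent negatives from

$$q_u=p_uf(\ell_u)/Z,\qquad\ell_u=\log(1/p_u),$$

where $Z$ normalizes and $f$ is a positive, nondecreasing $C^1$ function that may depend on $N$ and $k$. Monotonicity of $f$ says that the limiting scores never reverse the order of $p$. The principle of [1] is $f(\ell)=e^{(1-\alpha)\ell}$.

Write $x_u=kf(\ell_u)/Z$ and $s_u=f'(\ell_u)/f(\ell_u)$. Apply the perturbation in (6), with the oracle using the perturbed distribution. By the multinomial central limit theorem, $\sqrt T(\hat\theta_u-\hat\theta_w)$ is asymptotically normal with mean $2s_uh/p_u$ and variance $2(1+1/x_u)/p_u$. So (6) holds for an oracle with

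$$R_u=(1+1/x_u)/s_u^2.\tag{8}$$

For example, uniform sampling has $R_u=1+Np_u/k$.

**Theorem 3 (Minimax Ranking Factors).** *Let $N\to\infty$ and $L=\log N$. The following hold uniformly in $k$, with suprema over all $p$ on $N$ nodes.*

*(a) Over all links, $\displaystyle\inf_g\sup_pR=1+(1+o(1))\frac L{2k}$. The Gumbel link attains this asymptotically.*

*(b) Over softmax links, $\displaystyle\inf_\beta\sup_pR=1+(1+o(1))\frac{eL}{2k}$.*

*(c) Over oracle samplers, $\displaystyle\inf_f\sup_pR\ge(1-o(1))\frac{L^2}{4\operatorname{arsinh}^2\sqrt k}$, with asymptotic equality for $k\le\sqrt N$.*

**Proof.** (a) The upper bound is (7) with $\bar H=L$.

For the lower bound, let $m=\lfloor L^2-3L\log L\rfloor$. For each $i=1,\dots,m$, give two nodes weight $e^{i/L}$. Give the other nodes weight 1 and normalize. The $2m$ heavy nodes have total weight $O(Le^{m/L})=O(N/L^2)$, so the light nodes carry probability $1-o(1)$.

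Each of the $m$ drops between levels contributes $(1-o(1))\tanh(1/(2L))$ to $\Lambda(p)$. Thus $\Lambda(p)\ge(1-o(1))L/2$, and Theorem 2 applies.

(b) With $\gamma=1-\alpha\in(0,1]$, the proof of Corollary 1 gives

$$\kappa_u=\frac{p_u^\gamma\sum_wp_w^{1-\gamma}}{k\gamma(2-\gamma)}.$$

The numerator is at most $N^\gamma$, and $\gamma=1/L$ gives the upper bound.

For the lower bound, give two nodes probability $1/L$ each and spread the rest evenly. For these two nodes the numerator is at least $(1-2/L)e^{\gamma y}$, where $y=\log((N-2)/L)$. Now use $e^{\gamma y}\ge e\gamma y$.

(c) Suppose $R_u\le\bar R$ for all $p$ and $u$. Give $N-4$ nodes probability $y_0=(1-1/L)/(N-4)$, two nodes probability $y\in[y_0,1/(4L)]$, and two nodes probability $1/(2L)-y$. Write $\ell=\log(1/y)$ and $\ell_0=\log(1/y_0)$.

Since $Z\ge(1-1/L)f(\ell_0)$, the nodes at level $y$ satisfy

$$x_u\le\tilde x(\ell):=\frac{k\,f(\ell)}{(1-1/L)f(\ell_0)}.$$

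By (8),

$$\frac d{d\ell}\,2\operatorname{arsinh}\sqrt{\tilde x}=\frac{\tilde x'}{\sqrt{\tilde x(1+\tilde x)}}\ge\bar R^{-1/2}.$$

Integrating over $[\log(4L),\ell_0]$ gives

$$2\operatorname{arsinh}\sqrt{k/(1-1/L)}\ge(1-o(1))L\bar R^{-1/2}.$$

By concavity of $\operatorname{arsinh}$, the left side is at most $(2+o(1))\operatorname{arsinh}\sqrt k$, uniformly in $k$. This proves the lower bound.

For the upper bound, take $f(\ell)=\sinh^2(\gamma(\ell+2))$ with $\gamma=\operatorname{arsinh}(\sqrt k)/(L+2)$. If $k\le\sqrt N$ and $N$ is large, then $\gamma\le1/3$, so $\tanh(4\gamma)\ge2\gamma$. It follows that $f''\le f'$ on $[0,\infty)$, so $y\mapsto yf(\log(1/y))$ is concave on $(0,1]$.

Jensen's inequality gives $Z\le f(L)=k$, and hence $x_u\ge f(\ell_u)$. As $s_u=2\gamma\coth(\gamma(\ell_u+2))$, (8) yields $R_u\le1/(4\gamma^2)$. ∎

All three lower bounds are witnessed by tied nodes, so through (6) they bound actual misranking probabilities. For a fixed target $R_0>1$, an oracle sampler needs $k\ge N^{(1-o(1))/\sqrt{R_0}}$. The Gumbel link needs only $k=(1+o(1))\log N/(2(R_0-1))$.

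## 4 Method

### 4.1 The Gumbel Sampler

We propose Algorithm 1 with the Gumbel link. The clocks of §2.3 implement it exactly: store the next ring time of each observed node in a heap, and repeatedly take the earliest one. At most $D=\min(N,T)$ nodes are observed, so each negative costs $O(\log D)$ operations. No normalization or burn-in is required.

### 4.2 A Finite-Sample Guarantee

Formula (1) and Theorem 1 require every node to be observed many times. The next result holds for all $N$, $T$ and $p$.

**Theorem 4.** *Let $0<\varepsilon<1/2$, and use the Gumbel link with*

$$\frac D{kT}+\frac{\log(1+3D/\varepsilon)}{k\lambda}+\frac1{\sqrt{k\lambda}}\le1.\tag{9}$$

*Whenever $p_u>p_w$,*

$$\mathbb P(\hat\theta_u\le\hat\theta_w)\le\big(kT(1+\lambda)+4\big)\exp\Big(-(1-2\varepsilon)\frac{T(p_u-p_w)^2}{4p_u(1+\lambda/2)}\Big).$$

For $k\ge2$, the choice $\varepsilon=1/4$ and $k\lambda=16+4\log(1+12D)$ always satisfies (9). The bound then does not depend on $N$ once $N\ge T$. If $D\to\infty$ and $D=o(kT)$, one may take $\varepsilon=1/\log D$ and $\lambda=(1+o(1))\log D/k$. Up to the factor $1-2\varepsilon$, the exponent is that of the Gaussian tail in (6) with $R_u=1+\lambda/2$.

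**Proof.** We bound the clocks, show that $u$ receives enough negatives, and then compare $u$ with $w$.

**Lemma 3.** *Condition on $A$. If $A_i\ge1$, $x\ge0$ and $0<\eta<1$, then*

$$\log\mathbb Ee^{\eta e^{-\lambda x}S_i(\lfloor A_ix\rfloor+1)}\le-\log(1-\eta)+\frac{A_i}\lambda\Big[\eta(1-e^{-\lambda x})+\frac{\eta^2}{4(1-\eta)}\Big].$$

*If $A_ix$ is an integer, then also*

$$\log\mathbb Ee^{-\eta e^{-\lambda x}S_i(A_ix)}\le\log(1+\eta)-\frac{A_i}\lambda\Big[\eta(1-e^{-\lambda x})-\frac{\eta^2}4\Big].$$

**Proof.** The function $\omega(j)=\eta e^{-\lambda(x-j/A_i)}$ increases to $\eta$ on $[0,A_ix]$. The two left sides are

$$-\sum_{0\le j\le A_ix}\log(1-\omega(j))\qquad\text{and}\qquad-\sum_{0\le j<A_ix}\log(1+\omega(j)).$$

Replacing these sums by integrals over $[0,A_ix]$ costs at most $-\log(1-\eta)$ and $\log(1+\eta)$, respectively. Now use

$$-\log(1-\omega)\le\omega+\frac{\omega^2}{2(1-\eta)},\qquad\log(1+\omega)\ge\omega-\frac{\omega^2}2,$$

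together with $\int\omega=A_i\eta(1-e^{-\lambda x})/\lambda$ and $\int\omega^2\le A_i\eta^2/(2\lambda)$. ∎

**Lemma 4.** *With $x_0=\lambda^{-1}\log(1/\varepsilon)$, we have $\mathbb P(A_u\ge1,\ B_u<A_ux_0)\le3e^{-T/(2\lambda)}$.*

**Proof.** Condition on $A$ and let $t_0=3T/(\lambda\varepsilon)$. On the stated event, (2) gives $t^*\le S_u(\lfloor A_ux_0\rfloor+1)$. By Lemma 3 with $\eta=1/2$, this ring time exceeds $t_0$ with probability at most

$$2\exp\Big(\frac{5T}{8\lambda}-\frac{\varepsilon t_0}2\Big)\le2e^{-T/(2\lambda)}.$$

It remains to bound $\mathbb P(t^*\le t_0)$. Let $K_i(t)$ count the rings of an observed node $i$ by time $t$. This is a birth process with rate $\rho^{-K_i}\le1$, where $\rho=e^{\lambda/A_i}$. The forward equation gives

$$\mathbb E\rho^{K_i(t)}=1+(\rho-1)t\le\rho(1+\lambda t/A_i).$$

By Jensen's inequality, $\mathbb EK_i(t)\le1+(A_i/\lambda)\log(1+\lambda t/A_i)$. Applying it again with weights $A_i/T$ gives

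$$\sum_i\mathbb EK_i(t_0)\le\mu:=D+\frac T\lambda\log(1+3D/\varepsilon).$$

For $\eta>0$, the variables $\rho^{-K_i}$ and $e^{\eta K_i}$ are oppositely monotone in $K_i$, so their covariance is nonpositive. Therefore

$$\frac d{dt}\log\mathbb Ee^{\eta K_i}\le(e^\eta-1)\mathbb E\rho^{-K_i}=(e^\eta-1)\frac d{dt}\mathbb EK_i.$$

The $K_i$ are independent, so their sum obeys the Poisson Chernoff bound. Condition (9) says that $n-\mu\ge n/\sqrt{k\lambda}$. Hence

$$\mathbb P(t^*\le t_0)=\mathbb P\Big(\sum_iK_i(t_0)\ge n\Big)\le e^{-(n-\mu)^2/(2n)}\le e^{-T/(2\lambda)}.\qquad∎$$

We now finish the theorem. The event $A_u=0$ has probability at most $e^{-Tp_u}$. Together with the event in Lemma 4, it accounts for the term 4 in the bound. No error occurs if $A_w=0<A_u$. So condition on $A$ with $A_u,A_w\ge1$, and set

$$\delta=1-p_w/p_u,\qquad y=\frac\delta{2+\lambda},\qquad\eta=\lambda y.$$

Fix $b\le n$ with $x=b/A_u\ge x_0$. If $B_u=b$ and $\hat\theta_u\le\hat\theta_w$, then $B_w\le A_wx$. By (2), this forces $S_u(b)\le S_w(\lfloor A_wx\rfloor+1)$. By Lemma 3 and independence, the last event has probability at most

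$$\frac{1+\eta}{1-\eta}\exp\Big(y\Big[-(A_u-A_w)(1-e^{-\lambda x})+\frac{A_u\eta}4+\frac{A_w\eta}{4(1-\eta)}\Big]\Big).$$

We may replace $e^{-\lambda x}$ by $\varepsilon$. If $A_u\ge A_w$ this enlarges the bound, and otherwise the new bound exceeds 1. Also $(1+\eta)/(1-\eta)\le1+\lambda$. With $F(t)=4(1-t)/(4-3t)$, the bound becomes $(1+\lambda)e^{-A_uz_1+A_wz_2}$, where

$$z_1=y(1-\varepsilon-\eta/4),\qquad z_2=y/F(\eta)-\varepsilon y.$$

Summing over the at most $n$ values of $b$ and averaging over the multinomial counts gives

$$n(1+\lambda)\exp\Big(-Tp_u\big[(1-e^{-z_1})-(1-\delta)(e^{z_2}-1)\big]\Big).\tag{10}$$

Since $0\le z_1\le y$ and $\eta+2y=\delta$,

$$1-e^{-z_1}\ge z_1-y^2/2=y(1-\varepsilon-\delta/4).$$

Since $F'\le-1/4$ on $[0,1]$, we have $F(\eta)\ge F(\delta)+y/2$. Thus $\zeta=y/F(\eta)<2$, and

$$e^\zeta-1\le\frac{\zeta}{1-\zeta/2}\le\frac y{F(\delta)}.$$

As $z_2=\zeta-\varepsilon y\ge0$, it follows that

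$$(1-\delta)(e^{z_2}-1)\le y(1-3\delta/4)-\varepsilon y(1-\delta).$$

The bracket in (10) is therefore at least $y\delta(\frac12-\varepsilon)$, which gives the stated exponent. ∎

## 5 Analysis of Low-Dimensional Embeddings

The variance reduction does not depend on having a free parameter for each node. Fix context vectors $\vec u$ that span $\mathbb R^d$, and train $\vec v$ in a compact convex set $\Theta$. Fix $\beta\ge0$ and base weights $r_u$. Assume that the model is well specified, meaning that for some interior point $\vec v^*$ of $\Theta$,

$$\log(p_u/r_u)=(1+\beta)\,\vec u^\top\vec v^*\quad\text{for all }u.$$

Here we use an online protocol with unnormalized weights. Round $t$ draws one positive. Independently, it draws a Poisson number of negative copies of each $u$, with mean $r_u\exp(\beta\vec u^\top\vec v_{t-1})$. Let $J^{(t)}$ be the sum of that round's log-sigmoid terms. The iterate $\vec v_t$ maximizes $\mathcal J_t=\sum_{i\le t}J^{(i)}$ over $\Theta$.

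With $\alpha=\beta/(1+\beta)$, put

$$\nu_u=r_u^{1-\alpha}p_u^\alpha,\quad m_u=\frac{p_u\nu_u}{p_u+\nu_u},\quad Q=\sum_um_u\vec u\vec u^\top,\quad\vec\mu=\sum_um_u\vec u,$$

and $\Sigma=Q^{-1}(Q-\vec\mu\vec\mu^\top)Q^{-1}$.

**Theorem 5.** *From any starting point in $\Theta$, $\vec v_T\to\vec v^*$ almost surely, and*

$$\sqrt T(\vec v_T-\vec v^*)\Rightarrow\mathcal N\Big(0,\frac{1-\alpha}{1+\alpha}\Sigma\Big).$$

*An oracle that uses the means $\nu_u$ in every round has the same limit and the same long-run number of negatives, but covariance $\Sigma$.*

**Proof.** The oracle is the case $\beta=0$, $r=\nu$, so it suffices to analyze the protocol. Let $\mathbb E_t$ denote expectation given the first $t$ rounds. Write $\theta_u^*=\vec u^\top\vec v^*=\log(p_u/\nu_u)$.

*Convergence.* Almost surely, the positives alone make $\mathcal J_t$ strongly concave on $\Theta$ with modulus $ct$ for large $t$, where $c>0$. The Poisson means are bounded, so by Borel–Cantelli $J^{(t)}$ is $O(\log t)$-Lipschitz. Optimality of $\vec v_t$ and $\vec v_{t-1}$ gives

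$$\tfrac{ct}2\|\vec v_t-\vec v_{t-1}\|^2\le J^{(t)}(\vec v_t)-J^{(t)}(\vec v_{t-1}),$$

so the right side is $O(\log^2t/t)$. Induction gives the be-the-leader inequality $\mathcal J_T(\vec v_T)\le\sum_{t\le T}J^{(t)}(\vec v_t)$ [6]. Hence

$$\sum_{t\le T}\big[J^{(t)}(\vec v^*)-J^{(t)}(\vec v_{t-1})\big]\le o(T).\tag{11}$$

With $\theta_u=\vec u^\top\vec v_{t-1}$, the conditional mean of the $t$-th term is

$$\sum_u\Big[p_u\log\frac{\sigma(\theta_u^*)}{\sigma(\theta_u)}+\nu_u\log\frac{\sigma(-\theta_u^*)}{\sigma(-\theta_u)}\Big]+\sum_u\nu_u\big(e^{\beta(\theta_u-\theta_u^*)}-1\big)\log\frac{\sigma(-\theta_u^*)}{\sigma(-\theta_u)}.$$

The first sum is at least $c'\|\vec v_{t-1}-\vec v^*\|^2$ for some $c'>0$, because the oracle objective is strongly concave on $\Theta$ and stationary at $\vec v^*$. The second sum is nonnegative, because both varying factors have the sign of $\theta_u-\theta_u^*$.

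By (11) and the martingale strong law, $T^{-1}\sum_{t<T}\|\vec v_t-\vec v^*\|^2\to0$. The negative counts divided by $T$ therefore tend to $\nu$. So $\mathcal J_T/T$ converges uniformly to the oracle objective, and $\vec v_T\to\vec v^*$.

*Fluctuations.* Let $U_t=\nabla\mathcal J_t(\vec v^*)/t$. Eventually $\vec v_t$ is interior, and then $U_t=(Q+o(1))(\vec v_t-\vec v^*)$. Moreover,

$$\mathbb E_t\nabla J^{(t+1)}(\vec v^*)=-\sum_um_u\big(e^{\beta\vec u^\top(\vec v_t-\vec v^*)}-1\big)\vec u=-\beta(Q+o(1))(\vec v_t-\vec v^*).$$

Consequently,

$$U_{t+1}=(\mathrm{Id}-\Gamma_t/t)U_t+V_t/t+e_t/t^{3/2}.$$

Here $\Gamma_t$ is adapted and tends almost surely to $\gamma\,\mathrm{Id}$ with $\gamma=1+\beta$, and $e_t$ is almost surely eventually zero. The noise has $\mathbb E_tV_t=0$ and uniformly bounded conditional third moments. Its conditional covariance tends almost surely to $\Omega=Q-\vec\mu\vec\mu^\top$, since $p_u\sigma(-\theta_u^*)^2+\nu_u\sigma(\theta_u^*)^2=m_u$.

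Fabian's theorem [7, Theorem 2.2] states that a recursion with these properties and $\gamma>1/2$ satisfies $\sqrt t\,U_t\Rightarrow\mathcal N(0,\Omega/(2\gamma-1))$. Finally, $1/(1+2\beta)=(1-\alpha)/(1+\alpha)$. ∎

## 6 Related Work

**Risk of Negative Sampling.** Formula (1) is a finite-alphabet case of the covariance of noise-contrastive estimation [8]. Riou-Durand and Chopin [9] treat Markov chain noise with a fixed target, and Ma and Collins [10] treat conditional models. Chehab et al. [2, 3] optimize independent noise for squared error and Kullback–Leibler error in limiting regimes. In the present model these criteria amount to minimizing $\sum_u1/q_u$ and $\sum_up_u/q_u$. The minimizers are uniform sampling and $q\propto\sqrt p$, and both fall under Theorem 3(c).

**Score-Dependent Samplers.** Sun et al. [4] weight negatives by a softmax of their scores, and the term self-contrast comes from [1]. Kamigaito and Hayashi [11] approximate the objective of softmax sampling by a mixture of $p_d$ and the uniform distribution. Corollary 1 gives its exact limit when negatives accumulate. Yau et al. [12] prove optimization guarantees for Markov chain negatives in a softmax contrastive loss. To our knowledge, the optimal link and its ranking risk have not been determined before.

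**Urns with Feedback.** The factor $1/(1+2\beta)$ for power-law feedback is known from adaptive biased coin designs [13] and from the history-driven sampler of Hu, Ma and Eun [14]. Given the positives, our softmax sampler is essentially an instance of the latter, which accounts for the second term of Corollary 1. Central limit theorems for general nonlinear urns appear in [15]. Theorem 1 applies standard urn techniques to the joint law of positives and negatives. Our main additions are the exact optimization over links, the separation from oracle samplers, the finite-sample bound, and global convergence with shared parameters.

## 7 Conclusion

We extended the covariance theorem of Yang et al. to negatives drawn from the current scores. Self-contrast, introduced as an approximation to $p_d^\alpha$, has lower risk than the oracle it approximates. The best ranking factor is exactly $1+\Lambda(p)/k$. The Gumbel link, whose negatives follow $p_d\log(1+c/p_d)$, attains the minimax value asymptotically.

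Theorems 1–4 use the free-score model of [1]. Their lower bounds concern fixed links and the oracle samplers of §3.3, since a procedure that ranks directly by positive counts has $R=1$ in that model. All results assume exact sampling and exact refitting, and we report no experiments. We have not analyzed stochastic gradient training, Metropolis–Hastings sampling or jointly trained encoders.
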